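\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\be}{\bm\varepsilon}
\newcommand{\aj}{\alpha_{j_\tau}}

\begin{document}
\begin{frontmatter}
\title{A short proof of the energy shape derivative for hemivariational
inequalities in frictional contact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Tan, Feng and Zhu on the Eulerian
derivative of the energy of an elastic body with non-smooth, non-convex
friction. When the domain is deformed by an amount $t$, the transported
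reference displacement solves the new hemivariational inequality up to a
residual $O(t)$. Completing a square shows that it gives the new energy up to
$O(t^2)$, so it suffices to differentiate an integral with the displacement
held fixed. The proof needs no material derivative, and no bound on or
convergence of the perturbed states. It also dispenses with the assumption
that the generalized gradient of the friction potential is bounded.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Friction laws in which the resistance decreases with the slip have non-smooth,
non-convex potentials, and the corresponding equilibrium problems are
hemivariational inequalities \cite{MOS,Pan}. Gradient methods for the design of
such structures require the derivative of the cost with respect to the domain.
The difficulty is that the state inequality cannot be differentiated by the
implicit function theorem.

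Existence of optimal shapes for hemivariational inequalities was studied in
\cite{DM}, and shape sensitivity of the energy for a Stokes hemivariational
inequality in \cite{FYZ}. For the convex Tresca law on a moving contact
boundary, shape gradients were obtained through twice epi-differentiability in
\cite{ABCJ,BCJ}. Tan, Feng and Zhu \cite[Theorem~1]{TFZ} found the Eulerian
derivative of the energy for elastic contact with non-convex friction on a
fixed contact boundary. They bound the perturbed states, prove a Lipschitz
estimate for them, and pass to a weak material derivative. They then
differentiate each term of the energy, using compactness of the trace and
Clarke regularity for the friction term, and finally eliminate the material
derivative.

It is well known that a minimum value can often be differentiated without
differentiating the minimizer. This is the envelope principle of Danskin
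\cite{Dan}; for its use in shape calculus see \cite[Chapter~10]{DZ} and
\cite[Theorem~2.1]{KW}. Convex integral functionals were treated by duality and
$\Gamma$-convergence in \cite{BFL}. Han \cite{Han} showed that, under the usual
smallness condition, a hemivariational inequality of the present type is
equivalent to the minimization of a strongly convex energy. The shortest route
to the theorem that we can assemble from the literature thus combines
\cite{Han} with an envelope theorem. On that route one must still prove that
the perturbed states converge, and then pass to the limit along them in the
difference quotients of the energy.

In this paper we remove these two steps as well. We estimate the residual of
the \emph{unperturbed} state in the \emph{perturbed} inequality. The friction
term cancels from this estimate, and completing a square eliminates the
perturbed state. The whole proof consists of a change of variables
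(Lemma~\ref{lem:transport}) and one elementary inequality
(Lemma~\ref{lem:energy}), applied twice. Both are proved below.

The formula is due to \cite{TFZ}, and the tools are classical.
Lemma~\ref{lem:energy} expresses the strong convexity behind \cite{Han}.
Bounding an energy gap by a squared residual is the Polyak--{\L}ojasiewicz
inequality \cite{Pol}, under which a Danskin-type lemma for smooth
finite-dimensional problems appears in \cite{NSHLR}. Our contribution is the
shorter proof.

Section~\ref{sec:model} fixes the model and the hypotheses, and
Section~\ref{sec:shape} proves the theorem. Section~\ref{sec:reg} records a
by-product for the regularized problem, and Section~\ref{sec:concl} concludes.
For completeness, the Appendix proves the known well-posedness of the state
problem.

\section{The elastic hemivariational inequality and its energy}
\label{sec:model}

\begin{definition}[\cite{Cla}]
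The Clarke directional derivative and the generalized gradient of a locally
Lipschitz function $\psi:\R^m\to\R$ are
\[
\psi^0(p;q)=\limsup_{y\to p,\ \varrho\searrow0}
\frac{\psi(y+\varrho q)-\psi(y)}{\varrho},\qquad
\partial\psi(p)=\{\xi\in\R^m:\ \xi\cdot q\le\psi^0(p;q)\ \ \forall\,q\}.
\]
\end{definition}
One has $\psi^0(p;q)=\max_{\xi\in\partial\psi(p)}\xi\cdot q$. In particular,
$\psi^0(p;\cdot)$ is positively homogeneous and subadditive.

Let $D\subset\R^d$, $d=2,3$, be a bounded smooth domain, and let
$\Omega\subset\subset D$ be a Lipschitz domain with outer normal $\bm\nu$. Its
boundary is divided into disjoint relatively open parts: $\Gamma_D$ (clamped,
of positive measure), $\Gamma_N$ (loaded), $\Gamma_C$ (in contact) and $\Gamma$
(free). Write $\be(\bm v)=\frac12(\D\bm v+\D\bm v^T)$ and
\[
\bm V_1=\bm V_1(\Omega)=\{\bm v\in H^1(\Omega;\R^d):\
\bm v=\bm0\text{ on }\Gamma_D,\ \ \bm v\cdot\bm\nu=0\text{ on }\Gamma_C\},
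\qquad \|\bm v\|=\|\be(\bm v)\|_{L^2(\Omega)}.
\]
By Korn's inequality, $\|\cdot\|$ is equivalent to the $H^1$ norm on $\bm V_1$.
The tangential trace $v_\tau\in L^2(\Gamma_C;\R^m)$ may be read as the scalar
$\bm v\cdot\bm\tau$, as in \cite{TFZ} ($m=1$), or as the vector
$\bm v-(\bm v\cdot\bm\nu)\bm\nu$ ($m=d$). Its $L^2$ norm is
$\|v_\tau\|_{\Gamma_C}$.

The loads are $\bm f\in H^1(D;\R^d)$ and $\bm g_N\in L^2(\Gamma_N;\R^d)$. The
stress is $\bm\sigma(\bm v)=\CC\be(\bm v)$, where, for some $m_\CC>0$,
\begin{equation}\label{eq:C}
C_{ijkl}=C_{jikl}=C_{klij}\in C^1(\R^d),\qquad
\CC\be:\be\ge m_\CC|\be|^2\quad\text{for all symmetric }\be .
\end{equation}
The friction potential $j_\tau:\Gamma_C\times\R^m\to\R$ satisfies, for a.e.\
$\bm x$, all $p,p_1,p_2$, and constants $\bar c_0,\bar c_1,\aj\ge0$,
\begin{equation}\label{eq:j}
\left\{
\begin{aligned}
&(a)\ j_\tau(\cdot,p)\text{ is measurable, and }
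 j_\tau(\cdot,z_0(\cdot))\in L^1(\Gamma_C)
 \text{ for some }z_0\in L^2(\Gamma_C;\R^m);\\
&(b)\ j_\tau(\bm x,\cdot)\text{ is locally Lipschitz};\\
&(c)\ |\xi|\le\bar c_0+\bar c_1|p|
 \text{ for all }\xi\in\partial j_\tau(\bm x,p);\\
&(d)\ j_\tau^0(\bm x,p_1;p_2-p_1)+j_\tau^0(\bm x,p_2;p_1-p_2)
 \le\aj|p_1-p_2|^2 .
\end{aligned}\right.
\end{equation}
We suppress $\bm x$ from now on and set
\begin{gather*}
a(\bm z,\bm v)=\int_\Omega\CC\be(\bm z):\be(\bm v),\qquad
\ell(\bm v)=\int_\Omega\bm f\cdot\bm v+\int_{\Gamma_N}\bm g_N\cdot\bm v,\\
\hat J(z_\tau)=\int_{\Gamma_C}j_\tau(z_\tau),\qquad
\hat J^0(z_\tau;v_\tau)=\int_{\Gamma_C}j_\tau^0(z_\tau;v_\tau).
\end{gather*}
The last two integrals are finite by (a)--(c). Let $\lambda_1>0$ be the first
eigenvalue of the tangential trace problem, that is, the largest constant with
$\lambda_1\|v_\tau\|_{\Gamma_C}^2\le\|\bm v\|^2$ on $\bm V_1$. We assume the
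smallness condition
\begin{equation}\label{eq:small}
\aj<\lambda_1m_\CC .
\end{equation}
With $\kappa=\frac12(m_\CC-\aj/\lambda_1)>0$, it gives
\begin{equation}\label{eq:coer}
a(\bm v,\bm v)-\aj\|v_\tau\|_{\Gamma_C}^2\ge2\kappa\|\bm v\|^2
\qquad\forall\,\bm v\in\bm V_1 .
\end{equation}
These are the hypotheses of \cite[Theorem~1]{TFZ}, except that we do not
assume that $j_\tau$ is Clarke regular or that $\partial j_\tau$ is bounded.

The state $\bm u\in\bm V_1$ is the unique solution (see \cite{HSB} or the
Appendix) of
\begin{equation}\label{eq:hvi}
a(\bm u,\bm v)+\hat J^0(u_\tau;v_\tau)\ge\ell(\bm v)
\qquad\forall\,\bm v\in\bm V_1,
\end{equation}
and the shape functional is its energy,
\begin{equation}\label{eq:J}
J(\Omega)=\tfrac12a(\bm u,\bm u)-\ell(\bm u)+\hat J(u_\tau).
\end{equation}

\section{Shape sensitivity analysis}\label{sec:shape}

As in \cite{TFZ}, only $\Gamma$ moves. We take $\bm V\in C_0^1(D;\R^d)$ with
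$\bm V=\bm0$ on $\Gamma_D\cup\Gamma_N\cup\Gamma_C$. For small $t\ge0$, the map
$F_t=I+t\bm V$ is a $C^1$ diffeomorphism and
$\Omega_t=F_t(\Omega)\subset\subset D$. Define $\bm u_t$ and $J(\Omega_t)$ by
\eqref{eq:hvi} and \eqref{eq:J} on $\Omega_t$, with the same $\CC$, $\bm f$,
$\bm g_N$ and $j_\tau$.\footnote{Display (3.5) of \cite{TFZ} has
$\bm f\circ F_t$ as the load on $\Omega_t$. The load used there in (3.7) and in
the proof of Theorem~1 is $\bm f$, as here.} The Eulerian derivative is
\[
dJ(\Omega;\bm V)=\lim_{t\searrow0}\frac{J(\Omega_t)-J(\Omega)}{t}.
\]

Composition with $F_t$ maps $\bm V_1(\Omega_t)$ bijectively onto $\bm V_1$ and
preserves traces on $\Gamma_N$ and $\Gamma_C$. Put $\gamma_t=\det\D F_t$ and
$B_t=(\D F_t)^{-1}$. By the symmetries of $\CC$, the bilinear form and the load
on $\Omega_t$ become
\[
a_t(\bm z,\bm v)=\int_\Omega\gamma_t\,(\CC\circ F_t)(\D\bm z\,B_t):(\D\bm v\,B_t),
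\qquad
\ell_t(\bm v)=\int_\Omega\gamma_t\,(\bm f\circ F_t)\cdot\bm v
+\int_{\Gamma_N}\bm g_N\cdot\bm v .
\]
Define the energy and the residual on $\bm V_1$ by
\[
E_t(\bm z)=\tfrac12a_t(\bm z,\bm z)-\ell_t(\bm z)+\hat J(z_\tau),\qquad
R_t(\bm z;\bm v)=a_t(\bm z,\bm v)-\ell_t(\bm v)+\hat J^0(z_\tau;v_\tau).
\]
In terms of $\bm u^t=\bm u_t\circ F_t$, with $\bm u^0=\bm u$, the definitions
of $\bm u_t$ and $J(\Omega_t)$ read
\begin{equation}\label{eq:state}
R_t(\bm u^t;\bm v)\ge0\quad\forall\,\bm v\in\bm V_1,\qquad
J(\Omega_t)=E_t(\bm u^t).
\end{equation}
Below, $C$ denotes constants independent of $t$. We write
$\nabla\CC\cdot\bm V=\sum_kV_k\,\partial_k\CC$, and $\be:\be\,\nabla\CC$ is the
vector with components $(\partial_k\CC)\be:\be$.

The first lemma is standard shape calculus (cf.\ \cite{DZ}) and does not
involve the state.

\begin{lem}\label{lem:transport}
For small $t$, we have $\|a_t-a\|+\|\ell_t-\ell\|\le Ct$ in the norms of
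bilinear and linear forms on $\bm V_1$. For each fixed $\bm z\in\bm V_1$,
\begin{equation}\label{eq:frozen}
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}E_t(\bm z)\Big|_{t=0}
=\int_\Omega\Big[&\Big(\tfrac12\bm\sigma(\bm z):\be(\bm z)-\bm f\cdot\bm z\Big)
\operatorname{div}\bm V-\bm\sigma(\bm z):(\D\bm z\,\D\bm V)\\
&+\tfrac12(\nabla\CC\cdot\bm V)\be(\bm z):\be(\bm z)
-(\D\bm f\,\bm V)\cdot\bm z\Big].
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
Since $\D F_t=I+t\,\D\bm V$ and $\CC$ is $C^1$, uniformly on $\Omega$,
\[
\gamma_t=1+t\operatorname{div}\bm V+o(t),\qquad
B_t=I-t\,\D\bm V+o(t),\qquad
\CC\circ F_t=\CC+t\,\nabla\CC\cdot\bm V+o(t).
\]
For smooth $\bm f$, the quotient
$(\bm f\circ F_t-\bm f)/t=\int_0^1(\D\bm f\circ F_{st})\bm V\,\mathrm ds$ tends
to $\D\bm f\,\bm V$ in $L^2(\Omega)$ and has norm at most
$C\|\bm f\|_{H^1(D)}$, with $C$ independent of $\bm f$. By density, the
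convergence holds for every $\bm f\in H^1(D;\R^d)$. Inserting these four
expansions into $a_t$ and $\ell_t$ gives both claims, because the boundary
integrals do not depend on $t$.
\end{proof}

\begin{lem}\label{lem:energy}
There is $t_0>0$ such that, for $0\le t\le t_0$ and all
$\bm z,\bm v\in\bm V_1$,
\begin{equation}\label{eq:key}
E_t(\bm z+\bm v)-E_t(\bm z)\ge R_t(\bm z;\bm v)+\frac\kappa2\|\bm v\|^2 .
\end{equation}
\end{lem}

\begin{proof}
For $p,q\in\R^m$, the function $\phi(s)=j_\tau(p+sq)$ is Lipschitz on $[0,1]$.
At each $s\in(0,1)$ where it is differentiable,
\[
\phi'(s)\ge-j_\tau^0(p+sq;-q)\ge j_\tau^0(p;q)-\aj s|q|^2 .
\]
The first inequality follows from the definition of $j_\tau^0$. The second is
\eqref{eq:j}(d) at the points $p$ and $p+sq$, divided by $s$. Take $p=z_\tau$
and $q=v_\tau$, and integrate over $s\in(0,1)$ and then over $\Gamma_C$:
\[
\hat J(z_\tau+v_\tau)-\hat J(z_\tau)\ge
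\hat J^0(z_\tau;v_\tau)-\frac{\aj}2\|v_\tau\|_{\Gamma_C}^2 .
\]
Expanding the symmetric form $a_t$, we obtain
\[
E_t(\bm z+\bm v)-E_t(\bm z)\ge R_t(\bm z;\bm v)
+\tfrac12\big(a_t(\bm v,\bm v)-\aj\|v_\tau\|_{\Gamma_C}^2\big).
\]
By \eqref{eq:coer}, this gives \eqref{eq:key} as soon as $\|a_t-a\|\le\kappa$,
which holds for small $t$ by Lemma~\ref{lem:transport}.
\end{proof}

\begin{thm}[{\cite[Theorem~1]{TFZ}}]\label{thm:main}
Under the hypotheses of Section~\ref{sec:model}, the Eulerian derivative exists
for every $\bm V$ as above, and
\begin{equation}\label{eq:main}
\begin{aligned}
dJ(\Omega;\bm V)={}&\int_\Omega\Big[\Big(\tfrac12\bm\sigma(\bm u):\be(\bm u)
-\bm f\cdot\bm u\Big)I-\D\bm u^T\CC\be(\bm u)\Big]:\D\bm V\\
&+\int_\Omega\Big(\tfrac12\be(\bm u):\be(\bm u)\,\nabla\CC
-\D\bm f^T\bm u\Big)\cdot\bm V .
\end{aligned}
\end{equation}
\end{thm}

\begin{proof}
Let $\bm w=\bm u^t-\bm u$. We have $R_0(\bm u;\bm w)\ge0$ by \eqref{eq:state},
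and $R_t(\bm u;\bm w)$ contains the same friction term as $R_0(\bm u;\bm w)$.
Hence, by Lemma~\ref{lem:transport},
\[
R_t(\bm u;\bm w)\ge(a_t-a)(\bm u,\bm w)-(\ell_t-\ell)(\bm w)\ge-Ct\|\bm w\|,
\]
where $C$ depends on the fixed function $\bm u$. Apply \eqref{eq:key} with
$(\bm z,\bm v)=(\bm u,\bm w)$ and with $(\bm z,\bm v)=(\bm u^t,-\bm w)$:
\begin{align}
E_t(\bm u^t)-E_t(\bm u)&\ge-Ct\|\bm w\|+\frac\kappa2\|\bm w\|^2
\ge-\frac{C^2t^2}{2\kappa},\label{eq:lower}\\
E_t(\bm u)-E_t(\bm u^t)&\ge R_t(\bm u^t;-\bm w)\ge0.\label{eq:upper}
\end{align}
Thus $J(\Omega_t)=E_t(\bm u)+O(t^2)$. Since $J(\Omega)=E_0(\bm u)$, the
Eulerian derivative exists and equals \eqref{eq:frozen} at $\bm z=\bm u$. This
is \eqref{eq:main}, because $\operatorname{div}\bm V=I:\D\bm V$ and
$\bm\sigma:(\D\bm u\,\D\bm V)=(\D\bm u^T\bm\sigma):\D\bm V$.
\end{proof}

\begin{remark}
No estimate of $\bm u^t$ was needed. The Lipschitz estimate
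\cite[Lemma~3.2]{TFZ}, from which the original proof starts, is instead a
consequence: \eqref{eq:upper} and the first inequality in \eqref{eq:lower} give
$\|\bm u^t-\bm u\|\le2Ct/\kappa$.
\end{remark}

\begin{remark}
The proof also bypasses two steps of \cite{TFZ} that need further
justification. First, weak convergence of $(\bm u^t-\bm u)/t$ to a material
derivative $\dot{\bm u}$ is inferred there from boundedness, which by itself
gives only convergent subsequences. Second, $\dot{\bm u}$ is eliminated by the
identity $\hat J^0(u_\tau;-\dot u_\tau)=-\hat J^0(u_\tau;\dot u_\tau)$. This
does not follow from Clarke regularity alone, since the regular function
$j_\tau(p)=|p|$ has $j_\tau^0(0;\pm q)=|q|$.
\end{remark}

\section{A consequence for the regularized problem}\label{sec:reg}

Inequality \eqref{eq:key} also gives the convergence of the regularized states
\cite[Theorem~2]{TFZ}, with a rate. That result concerns $m=1$ and
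\[
j_\tau(p)=\int_0^{|p|}\mu(s)\,\mathrm ds,\qquad
\mu(s)=(\mu_0-\mu_\infty)e^{-\beta s}+\mu_\infty,\qquad
\mu_0>\mu_\infty\ge0,\quad\beta\ge0 .
\]
For $|p|\le\epsilon$, the upper limit $|p|$ is replaced by
$\theta=-p^4/(8\epsilon^3)+3p^2/(4\epsilon)+3\epsilon/8$. This turns $E_0$ into
a regularized energy $E^\epsilon$, whose minimizer on $\bm V_1$ is the
regularized state $\bm u_\epsilon$.

\begin{prop}
For every $\epsilon>0$, we have
$\|\bm u_\epsilon-\bm u\|^2\le3\mu_0|\Gamma_C|\,\epsilon/(4\kappa)$.
\end{prop}

\begin{proof}
For $r=|p|/\epsilon\le1$, we have
$\theta-|p|=\frac\epsilon8(1-r)^3(3+r)\in[0,\frac{3\epsilon}8]$. As
$0\le\mu\le\mu_0$, it follows that
$0\le E^\epsilon-E_0\le\frac38\mu_0|\Gamma_C|\epsilon$. By \eqref{eq:state} and
\eqref{eq:key} at $t=0$,
\[
\frac\kappa2\|\bm u_\epsilon-\bm u\|^2
\le E_0(\bm u_\epsilon)-E_0(\bm u)
\le E^\epsilon(\bm u_\epsilon)-E_0(\bm u)
\le E^\epsilon(\bm u)-E_0(\bm u)
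\le\tfrac38\mu_0|\Gamma_C|\epsilon .\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

The Eulerian derivative of \cite{TFZ} follows from the estimate
$0\le E_t(\bm u)-J(\Omega_t)\le Ct^2$ and the differentiation of one explicit
integral. The argument relies on the cost being the energy of the state
problem, and it makes no claim about general shape functionals.

\appendix
\section{Well-posedness of the state problem}

Unique solvability is known \cite{Han,HSB} and serves above only to define
$J(\Omega_t)$. We include a proof by minimization, in the manner of \cite{Han}.
It uses Lemma~\ref{lem:energy}, which does not presuppose a solution.

Fix $t\in[0,t_0]$. By \eqref{eq:j}(c), $R_t(\bm0;\bm v)\ge-C\|\bm v\|$, so
\eqref{eq:key} shows that $\inf E_t>-\infty$. Subadditivity of
$j_\tau^0(p;\cdot)$ gives $R_t(\bm z;\bm v)+R_t(\bm z;-\bm v)\ge0$. Adding
\eqref{eq:key} for $\bm z=\frac12(\bm v_1+\bm v_2)$ and
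$\bm v=\pm\frac12(\bm v_1-\bm v_2)$ therefore yields
\[
\frac\kappa4\|\bm v_1-\bm v_2\|^2\le E_t(\bm v_1)+E_t(\bm v_2)-2\inf E_t .
\]
Hence a minimizing sequence is Cauchy and has a limit $\bm z\in\bm V_1$. By
\eqref{eq:j}(b) and (c),
\[
|j_\tau(p+q)-j_\tau(p)|\le\big(\bar c_0+\bar c_1(|p|+|q|)\big)|q| .
\]
This bound makes $E_t$ continuous, so $\bm z$ is a minimizer. It also dominates
the difference quotients of $j_\tau$, and Fatou's lemma gives
\[
0\le\limsup_{s\searrow0}\frac{E_t(\bm z+s\bm v)-E_t(\bm z)}{s}
\le R_t(\bm z;\bm v)\qquad\forall\,\bm v\in\bm V_1 .
\]
Thus $\bm z$ solves the inequality in \eqref{eq:state}. By \eqref{eq:key},
every solution is a strict global minimizer of $E_t$, so the solution is
unique.

\end{document}
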